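\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Prob}{\mathbb{P}}

\title{When the Whole-Group Rule Is Exact Inference:\\
Sharp Budget Thresholds for the Admissibility of B4}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The B4 code selector ranks groups of programs by a score that differs from
their posterior probability of being correct. We ask whether this score is
exact inference under some other prior, and whether another selector can do
better whatever the true parameters are. Both answers depend on the number
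$N$ of candidates and the candidate prior $\mathrm{Beta}(a,b)$. If
$N+b\le(\sqrt2-1)a$, one prior turns the scores into exact posterior odds on
every execution matrix, and the constant $\sqrt2-1$ is sharp. The decisions
remain exact for longer. For $N\ge4$, B4 is admissible for all test counts
and all remaining hyperparameters if and only if $a\ge N+b-3$, a condition
previously known only to guarantee joint MAP. With $M\ge5$ tests and fixed
pass-rate priors, admissibility ends at $N\sim(1-1/M)^{-M}a$. Past that point,
exchanging two decisions gives a selector that is never worse and sometimes
strictly better. Under the published defaults, the scores are exact odds for
$N\le413$, the rule is admissible for $N\le1002$, and it is dominated for
$M\ge N\ge5000$. For every fixed prior, the gain from domination stays
positive along a sequence of growing problems; for $a=1$ it exceeds $2.5$
percentage points.
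\end{abstract}

\section{Introduction}
A selector that works from generated tests must serve many tasks. On each
task it knows neither which tests are valid nor how often its programs are
correct. Averaged over one prior, exact Bayesian inference is unbeatable.
A user who doubts that prior needs a different comparison: is some other
selector at least as good on every kind of task, and better on some?

We study this question for B4~\cite{b4}, which scores each group of programs
with the same pass/fail signature as if the entire group were correct.
Cai~\cite{cai} showed that this score is not the candidate marginal of B4's
model. That paper also proved that the rule attains the joint maximum a
posteriori (MAP) value when $a\ge N+b-3$, and stressed that this is a
guarantee about a different loss. It treats a change of inference and a
change of prior as separate interventions.

We determine when the first intervention is an instance of the second. The
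starting point is that true candidate marginals are moments of a variable
that must exceed one, whereas whole-group scores are moments of a variable
that need only be positive. A finite budget exposes finitely many moments,
so it may not reveal the difference.

\begin{enumerate}
\item \textbf{RQ1: When is no selector uniformly better?} Under the MAP
condition, a power of the score is an exact posterior for the
single-candidate loss, so B4 is admissible. Among conditions on $N,a,b$
alone, this one is also necessary (Theorem~\ref{thm:adm} and
Corollary~\ref{cor:iff}).
\item \textbf{RQ2: When are the scores themselves posterior odds?} One
Hankel matrix gives the criterion. Its first entry is the MAP condition, and
its definiteness changes at $N\sim(\sqrt2-1)a$ (Theorem~\ref{thm:odds} and
Corollary~\ref{cor:sqrt}).
\item \textbf{RQ3: Where does domination begin for a given prior?} We give
explicit budgets for the published priors
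(Proposition~\ref{prop:explicit}), the sharp threshold
$N\sim(1-1/M)^{-M}a$ for $M\ge5$ fixed tests (Theorem~\ref{thm:fixed}),
and a gain that does not vanish as the problem grows
(Theorem~\ref{thm:gain}).
\end{enumerate}

The default-setting archives in~\cite{cai} have $N\le100$. At those budgets
B4 already performs exact inference, under a prior other than the one it
declares.

\section{Related work and scope}

\paragraph{B4 and its exact analysis.}
The model and the rule are due to Chen et al.~\cite{b4}. The closest work
is~\cite{cai}, from which we take the weight formula, the MAP condition and
the comparison of selectors in fixed worlds. It proves log-convexity of the
weight in the number of correct candidates; we need joint convexity in three
statistics. Its margin certificate concerns one matrix under B4's own prior.
Our positive results concern all matrices at once under another prior. Its
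appendix exhibits worlds in which B4 fails asymptotically, but the
competitor there fails in a twin world, so domination is left undecided.
Menet et al.~\cite{menet} analyze other estimators of correctness and compare
them with B4 empirically. ZeroCoder~\cite{zerocoder} tunes B4's
hyperparameters on a grid that includes every prior in our tables. We know
of no earlier admissibility or inadmissibility result for B4.

\paragraph{Admissibility and monotonicity.}
That a Bayes rule for a full-support prior is admissible is
classical~\cite{wald}. So is the improvement of a nonmonotone rule by
rearrangement~\cite{karlin,eaton}. Cohen and Sackrowitz~\cite{cohen} used a
failure of monotonicity to prove a popular multiple-testing procedure
inadmissible. Lemma~\ref{lem:exchange} is an argument of this kind. The new
work lies in locating where B4 violates monotonicity, and in showing that it
is admissible up to that point. The inconsistency of hard assignment in
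mixtures~\cite{bryant} is a separate phenomenon, since failure in some worlds
does not provide a uniformly better rule.

\paragraph{Moment representations.}
Van Erven and Szab\'o~\cite{vanerven} used the truncated Stieltjes problem to
decide when a model-selection prior has spike-and-slab form.
Section~\ref{sec:odds} uses the same tool for a score.
Blekherman et al.~\cite[Theorem~4.2]{tropical} describe tropicalized moment
cones through convexity and monotonicity. Lemma~\ref{lem:interp} is an
elementary form of that principle. We prove it because preserving ties
requires an exact representation at a finite power.

\section{Model, worlds, and comparisons between selectors}
Let $N\ge2$ and $M\ge1$. A \emph{world} is
$\omega=(y,\pi,\theta_0,\theta_1)\in\{0,1\}^M\times(0,1)^3$. Candidates are
independently correct, $X_i=1$, with probability $\pi$. A correct candidate
has row $E_i=y$. An incorrect candidate passes each test $j$ independently
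with probability $\theta_{y_j}$. Only $E\in\{0,1\}^{N\times M}$ is observed.

A \emph{selector} $\delta$ chooses an observed signature $r$ with probability
$\delta(r\mid E)$ and returns a member of its group. Members of a group are
exchangeable given $E$, so this loses no generality. Let $V_\omega(\delta)$
be the probability that the returned candidate is correct. A selector
\emph{dominates} another if its $V_\omega$ is at least as large in every
world and larger in some world. An undominated selector is
\emph{admissible}. Conditioning each world on the existence of a correct
candidate divides all successes by the same number and changes neither
notion.

For a signature $r$, let $k=k_r(E)$ be its group size and put $n=N-k$. Its
two \emph{blocks} are the $m_1$ columns where $r_j=1$ and the $m_0$ columns
where $r_j=0$. Let $d_t$ count the cells of $E$ in block $t$ that differ from
$t$. Then
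\begin{equation}
0\le d_t\le nm_t,\qquad d_0+d_1\ge n,\label{eq:feasible}
\end{equation}
and $(d_1,d_0)$ depends only on $r$ and the column sums of $E$. Given eight
positive shapes, B4 chooses uniformly among the candidates that maximize
\begin{align}
w_r={}&\B(a+k,n+b)\,\B(a_y+m_1,b_y+m_0)\nonumber\\
&\cdot\B(nm_1-d_1+a_1,d_1+b_1)\,\B(d_0+a_0,nm_0-d_0+b_0).\label{eq:w}
\end{align}
This is the weight $w_r(k_r)$ of~\cite{cai}. We write $S_r=\log w_r$. The
\emph{published family} has $b=b_y=a_1=b_1=a_0=1$ and $a_y=a$. Its defaults
are $a=1000$ and $b_0\in\{10^4,10^5,10^6\}$.

\paragraph{Success probabilities as moments.}
Put $g_r=\theta_1^{m_1}(1-\theta_0)^{m_0}$ and
\[
z=1+\frac{\pi}{(1-\pi)g_y},\qquad u=\frac{1-\theta_1}{\theta_1},\qquad
v=\frac{\theta_0}{1-\theta_0},\qquad C_\omega=\pi\{(1-\pi)g_y\}^{N-1}.
\]
For fixed $y$, the coordinates $(z,u,v)$ range bijectively over
$\mathcal D=(1,\infty)\times(0,\infty)^2$. A row equals $y$ with probability
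$(1-\pi)g_yz$. Any other row has probability $(1-\pi)g_y$ times a factor $u$
or $v$ for each mismatch. Hence
\begin{equation}
V_\omega(\delta)=C_\omega\sum_E\delta(y\mid E)\,z^{k-1}u^{d_1}v^{d_0},
\label{eq:V}
\end{equation}
with the statistics of $y$ in $E$. A \emph{prior} is any probability measure
$\Lambda$ on worlds. If $\mu_r$ is the restriction of $C_\omega\,d\Lambda$ to
$\{y=r\}$, the same calculation gives
\begin{equation}
\Prob_\Lambda(X_i=1,\,E)=\int_{\mathcal D}z^{k-1}u^{d_1}v^{d_0}\,d\mu_r,
\qquad r=E_i.\label{eq:moment}
\end{equation}
Conversely, nonzero measures $\mu_r$ with $\int C_\omega^{-1}d\mu_r<\infty$
arise from a prior, up to one common factor.

We say that $\Lambda$ \emph{realizes B4 with exponent $\gamma>0$} if, on every
matrix with at least two groups, the vector
$(\Prob_\Lambda(X_i=1\mid E))_i$ is proportional to $(w_{E_i}^\gamma)_i$.
The Bayes rule for $\Lambda$ then has the same top candidates as B4 on every
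matrix. For $\gamma=1$, ratios of scores are ratios of posterior correctness
probabilities, and we call the scores \emph{exact odds}.

To compare \eqref{eq:w} with \eqref{eq:moment}, let
$d\beta=\theta_1^{a_1-1}(1-\theta_1)^{b_1-1}
\theta_0^{a_0-1}(1-\theta_0)^{b_0-1}d\theta_1d\theta_0$. Then
\begin{equation}
w_r=\B(a_y+m_1,b_y+m_0)\,c_{k-1}\,I_r,\qquad
I_r=\int g_r^{N-k}u^{d_1}v^{d_0}\,d\beta,\label{eq:factor}
\end{equation}
where
\begin{equation}
c_j=\B(a+1+j,N-1-j+b)
=\int_0^1\Big(\frac\pi{1-\pi}\Big)^{j}\pi^a(1-\pi)^{N-2+b}\,d\pi.
\label{eq:c}
\end{equation}
Thus $w_r$ has the form \eqref{eq:moment} with $z-1$ in place of $z$.

\subsection{A worked exchange of two decisions}
\begin{lemma}[Exchange]\label{lem:exchange}
Let $E,E'$ have the same column sums and let $y\ne r$. Suppose that
$\delta(y\mid E)>0$, $\delta(r\mid E')>0$, and
\[
k_y(E')>k_y(E),\qquad k_r(E)\ge k_r(E').
\]
Then $\delta$ is dominated.
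\end{lemma}
\begin{proof}
Let $\varepsilon$ be the smaller of the two selection probabilities. Move
mass $\varepsilon$ from $y$ to $r$ on $E$, and from $r$ to $y$ on $E'$. Both
signatures occur in both matrices. The $d_t$ agree on the two matrices, so
in a world with test vector $y$ the success \eqref{eq:V} rises by
\[
\varepsilon C_\omega u^{d_1}v^{d_0}\big(z^{k_y(E')-1}-z^{k_y(E)-1}\big)>0.
\]
In a world with test vector $r$ the corresponding change is nonnegative.
Other worlds are unaffected.
\end{proof}

Table~\ref{tab:example} shows a matrix with eleven candidates and three
tests. The first two tests have equal pass counts, so $011$ and $101$ differ
in their statistics only through group size. Their weight ratio is
\[
\frac{w_{101}}{w_{011}}=\frac{14}{15}\cdot\frac{b_0+10}{b_0+7}<1,
\]
and B4 chooses the \emph{smaller} group. Swapping the first two columns
gives a matrix $E'$ with the same column sums, on which B4 chooses $101$,
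again the smaller group. Lemma~\ref{lem:exchange} applies. Choosing the
larger group on both matrices helps in every world with
$y\in\{011,101\}$ and changes nothing elsewhere.

\begin{table}[ht]
\centering
\caption{A dominated decision in the published family, with $a=1$ and
$b_0=10^6$.}\label{tab:example}
\smallskip
\begin{tabular}{ccccc}
\toprule
Signature & $k$ & $d_1$ & $d_0$ & $w_r$ (rounded)\\
\midrule
$011$ & 1 & 10 & 2 & $3.25\cdot10^{-28}$\\
$101$ & 2 & 10 & 2 & $3.04\cdot10^{-28}$\\
$001$ & 7 & 1 & 4 & $2.53\cdot10^{-35}$\\
$010$ & 1 & 9 & 12 & $2.75\cdot10^{-75}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Admissibility and the role of the MAP condition}
\begin{lemma}[Large powers are moments]\label{lem:interp}
Let $T\subset\mathbb Z^3$ be finite and $f:T\to\mathbb R$. Suppose that each
$\sigma\in T$ has a vector $\xi_\sigma$ with positive first coordinate such
that
\[
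f(\tau)>f(\sigma)+\xi_\sigma\cdot(\tau-\sigma)
\qquad(\tau\in T\setminus\{\sigma\}).
\]
Let $\mu^0$ be a measure on $\mathcal D$ whose moments indexed by $T$ are
finite. For every large $\gamma$ there are $\varepsilon>0$ and a finitely
atomic measure $\mu^1$ on $\mathcal D$ with
\[
e^{\gamma f(\tau)}=\int z^{\tau_1}u^{\tau_2}v^{\tau_3}\,
d(\mu^1+\varepsilon\mu^0)\qquad(\tau\in T).
\]
\end{lemma}
\begin{proof}
Place mass $p_\sigma e^{\gamma(f(\sigma)-\xi_\sigma\cdot\sigma)}$ at the
coordinatewise exponential of $\gamma\xi_\sigma$, which lies in
$\mathcal D$. The required identities become
\[
\sum_\sigma A_{\tau\sigma}p_\sigma
=1-\varepsilon e^{-\gamma f(\tau)}\!\int z^{\tau_1}u^{\tau_2}v^{\tau_3}d\mu^0,
\qquad
A_{\tau\sigma}=e^{\gamma(f(\sigma)+\xi_\sigma\cdot(\tau-\sigma)-f(\tau))}.
\]
As $\gamma\to\infty$, $A$ tends to the identity. For large $\gamma$ it is
invertible and $A^{-1}\mathbf 1$ has positive entries. The solution remains
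positive for small $\varepsilon$.
\end{proof}

\begin{theorem}[A prior for which B4 is Bayes]\label{thm:adm}
Let $s=\max(a_1+b_1,a_0+b_0)$. Suppose that
\begin{equation}
a+N-n\ \ge\ (n+b-1)\Big(1-\frac{n}{M(n+s)}\Big)^{M}
\qquad(1\le n\le N-1).\label{eq:cond}
\end{equation}
For every sufficiently large $\gamma$, some full-support prior realizes B4
with exponent $\gamma$. Consequently B4 is admissible.
\end{theorem}
\begin{proof}
Fix $r$. Let $T$ be the set of triples $(k-1,d_1,d_0)$ that occur with
$1\le k\le N-1$, and let $f=\log w_r$. We check the hypothesis of
Lemma~\ref{lem:interp} using \eqref{eq:factor}.

The function $\log I_r$ is the log-Laplace transform of
\[
\big(m_1\log(1+u)+m_0\log(1+v),\ \log u,\ \log v\big)
\]
and is finite on an open convex set containing the feasible statistics.
Since $M\ge1$, no nontrivial linear combination of these three functions is
constant. So $\log I_r$ is strictly convex, and each tangent plane lies
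strictly below it away from the point of contact.

Next we bound the slope in $k$. Under the normalized integrand of $I_r$, the
variables $\epsilon_1=1-\theta_1$ and $\epsilon_0=\theta_0$ are Beta
distributed, with means
\[
\frac{d_1+b_1}{nm_1+a_1+b_1}\quad\text{and}\quad
\frac{d_0+a_0}{nm_0+a_0+b_0}.
\]
Thus $m_t\mathbb E\epsilon_t>d_t/(n+s)$ if $m_t\ge1$, while $d_t=0$ if
$m_t=0$. Jensen's inequality and \eqref{eq:feasible} give
\begin{equation}
\partial_k\log I_r=\sum_tm_t\,\mathbb E[-\log(1-\epsilon_t)]
>-M\log\Big(1-\frac{n}{M(n+s)}\Big).\label{eq:slope}
\end{equation}

The forward difference
$\log(c_k/c_{k-1})=\log\frac{a+k}{n+b-1}$ increases with $k$. It is therefore
a supporting slope for $k\mapsto\log c_{k-1}$ on the integers. Add it to the
first coordinate of $\nabla\log I_r$. The resulting vector strictly supports
$f$, and its first coordinate is positive by \eqref{eq:cond} and
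\eqref{eq:slope}.

Apply Lemma~\ref{lem:interp} to every $r$ with a common $\gamma$. Take
$d\mu^0=C_\omega\,d\Lambda^0$, where $\Lambda^0$ is a probability measure with
full support on $\{y=r\}$. The resulting measures integrate $C_\omega^{-1}$.
By \eqref{eq:moment} they define a full-support prior $\Lambda$ that realizes
B4 with exponent $\gamma$.

Hence B4 maximizes $\int V_\omega(\delta)\,d\Lambda$. Each $V_\omega(\delta)$
is continuous in $\omega$. A dominating selector would be strictly better on
an open set and would have a larger integral, which is impossible.
\end{proof}

\paragraph{A witness for the converse.}
For $M\ge N\ge4$, label the columns $0,\dots,M-1$. Let $E^\star$ have rows
with exactly two zeros, in the positions
\[
\{0,1\}\text{ once},\quad\{0,2\}\text{ twice},\quad\{1,3\}\text{ once},\quad
\{0,j\}\text{ once for each }4\le j\le N-1.
\]
All rows have the same block sizes, and $d_1=d_0=d$. The first two
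signatures, $y$ and $y'$, have $d=N-1$. The row $\{1,3\}$ has $d=2N-3$, and
the remaining rows have $d=N$. Columns $1$ and $2$ have equal sums, and
swapping them interchanges $y$ and $y'$. As in the worked example,
\emph{B4 is dominated whenever it selects $y$ on $E^\star$}.

\begin{corollary}[The MAP condition characterizes admissibility]
\label{cor:iff}
Let $N\ge4$ and $a,b>0$. B4 is admissible for every $M\ge1$ and every choice
of the other six shapes if and only if $a\ge N+b-3$.
\end{corollary}
\begin{proof}
If $a\ge N+b-3$, then $a+N-n\ge a+1\ge n+b-1$ for $n\le N-1$, so
\eqref{eq:cond} holds. Otherwise take $M=N$ and $a_1=b_0=t\to\infty$. On
$E^\star$, up to a factor common to all rows,
\[
w_r\sim\B(a+k,n+b)\,\Gamma(d+b_1)\Gamma(d+a_0)\,t^{-2d}.
\]
For large $t$ the two leaders are $y$ and $y'$. Moreover
$w_{y'}/w_y\to(a+1)/(N+b-2)<1$, so B4 selects $y$.
\end{proof}

\begin{remark}
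Under \eqref{eq:cond}, any selector that improves on B4 in some world is
strictly worse in another. This includes the exact marginal selector
of~\cite{cai}. Thus the MAP condition does carry a guarantee for the
single-candidate loss.
\end{remark}

\section{Exact odds and a Hankel certificate}\label{sec:odds}
A large exponent preserves the ranking but distorts the odds. We now ask for
exponent one. For $N\ge3$, put $J=\lfloor(N-1)/2\rfloor$ and
\[
\mathsf H=(c_{i+j+1}-c_{i+j})_{0\le i,j<J}.
\]
This matrix depends only on $N,a,b$. Its first entry is nonnegative exactly
when $a\ge N+b-3$.

We use three classical facts about moments~\cite{curto,schmudgen}.
\begin{enumerate}
\item[(M1)] If $(c_{i+j})_{0\le i,j\le\lfloor D/2\rfloor}$ and
$(c_{i+j+1}-x_0c_{i+j})_{0\le i,j\le\lfloor(D-1)/2\rfloor}$ are positive
definite, then $c_0,\dots,c_D$ are the moments of a finitely atomic measure
on $[x_0,\infty)$.
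\item[(M2)] An infinite sequence $(q_d)$ is the moment sequence of a measure
on $[0,\infty)$ if and only if all finite sections of $(q_{i+j})$ and
$(q_{i+j+1})$ are positive semidefinite.
\item[(M3)] That measure is unique if $\sum_dq_d^{-1/(2d)}=\infty$.
\end{enumerate}

\begin{theorem}[When the scores are posterior odds]\label{thm:odds}
Let $N\ge3$.
\begin{enumerate}
\item[(i)] If $\mathsf H$ is positive definite, the scores are exact odds
under some prior, for every $M$ and every choice of the other six shapes.
\item[(ii)] Fix all eight shapes with $a_0=b_1$, as in the published family.
If $\mathsf H$ is not positive semidefinite, then for every sufficiently
large $M$ no prior makes the scores exact odds.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The matrix $(c_{i+j})$ is positive definite by \eqref{eq:c}. By
continuity, the second hypothesis of (M1) holds for some $x_0>1$, with
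$D=N-2$. Let $\nu$ be the resulting measure on $[x_0,\infty)$. Define $\mu_r$
as the image of
\[
\B(a_y+m_1,b_y+m_0)\,g_r^{N-1}\,d\nu(x)\,d\beta(\theta)
\]
under $(x,\theta)\mapsto(x/g_r,u,v)\in\mathcal D$. By \eqref{eq:factor}, its
moment \eqref{eq:moment} equals $w_r$ for all $k\le N-1$. The corresponding
world has $\pi/(1-\pi)=x-g_r$, which is bounded and at least $x_0-1$.
Therefore $g_r^{N-1}/C_\omega=\pi^{-1}(1-\pi)^{1-N}$ is bounded, and the
$\mu_r$ define a prior.

(ii) Suppose that realizing priors exist for infinitely many $M$. We show
that $\mathsf H$ is positive semidefinite.

\emph{Step 1: the proportionality factor is constant.}
The requirement that $\Prob_\Lambda(X_i=1,E)/w_{E_i}$ be independent of $i$ is
linear in $\Lambda$ and invariant under column permutations. After averaging,
we may assume that $\mu_r$ depends only on $m_1$. Let $L=\lfloor M/2\rfloor$,
and write $\mu$ for the measure with $m_1=L$. Consider matrices whose rows
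all have $L$ ones, and view rows as sets. Here
$d_1=d_0=d=\sum_l|r\setminus E_l|$. Put
\[
R(n,d)=\frac1{w(n,d)}\int z^{N-1-n}(uv)^d\,d\mu>0,
\]
where $w(n,d)$ is the corresponding weight. Two pairs that occur in one
matrix have the same $R$. We claim that, for each $D$ and all large $M$, $R$
is constant on $1\le n\le N-1$, $N-1\le d\le D$.

First take the rows $\{1,2\}\cup F$, the rows $\{1,j\}\cup F$ for
$3\le j\le N$, and $\{2,N+1\}\cup F'$. Here $F,F'$ are $(L-2)$-sets of other
columns with $|F\setminus F'|=t\ge0$. The first two rows have statistics
$(N-1,N-1+t)$ and $(N-1,N+t)$. This links all singleton pairs in any fixed
range $d\ge N-1$.

Next take $N-n$ copies of a row $r$. Form $n$ further rows by replacing
$\ell_1,\dots,\ell_n\ge1$ elements of $r$, with all removed and added sets
disjoint and $\sum\ell_l=d$. Then $r$ has statistics $(n,d)$, and the first
modified row has $(N-1,d+(N-2)\ell_1)$. This proves the claim.

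\emph{Step 2: passage to many tests.}
Let $P(z)=\sum_{n=1}^{N-1}p_nz^{N-1-n}$ be nonnegative on $[1,\infty)$. Take
the image of $P(z)\,d\mu$ under $t=L(M-L)uv$. By Step 1, after multiplication
by a positive constant, its $d$th moment for $N-1\le d\le D$ is
\[
\{L(M-L)\}^{d+a_0}\sum_np_nc_{N-1-n}\,
\B(nL-d+a_1,d+a_0)\,\B(d+a_0,n(M-L)-d+b_0).
\]
Here we used $b_1=a_0$. For every fixed $d\ge N-1$, this converges to
\begin{equation}
\Gamma(d+a_0)^2\sum_np_nc_{N-1-n}\,n^{-2(d+a_0)}
=\int_0^\infty t^{d+a_0-1}\Psi(t)\,dt,\label{eq:limit}
\end{equation}
where $\Psi(t)=2\sum_np_nc_{N-1-n}K_0(2n\sqrt t)$ and $K_0$ is the modified
Bessel function. The equality is the Mellin transform
$\int_0^\infty2t^{x-1}K_0(2n\sqrt t)\,dt=\Gamma(x)^2n^{-2x}$.

\emph{Step 3: positivity.}
The conditions in (M2) pass to limits. So some positive measure $\varrho$ has
the same moments as the signed measure $t^{N-2+a_0}\Psi(t)\,dt$. Write
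$\Psi=\Psi_+-\Psi_-$. The positive measures
\[
\varrho+t^{N-2+a_0}\Psi_-\,dt\qquad\text{and}\qquad t^{N-2+a_0}\Psi_+\,dt
\]
have equal moments, and the $d$th is $O(\Gamma(d+N-1+a_0)^2)$. By (M3) they
coincide, which forces $\Psi\ge0$. As $t\downarrow0$,
$2K_0(2n\sqrt t)\sim\log(1/t)$ for each $n$. Hence
$\sum_np_nc_{N-1-n}\ge0$. Taking $P=(z-1)Q(z)^2$ with $\deg Q<J$ shows that
$\mathsf H$ is positive semidefinite.
\end{proof}

\begin{corollary}[The constant $\sqrt2-1$]\label{cor:sqrt}
If $N+b\le(\sqrt2-1)a$, then $\mathsf H$ is positive definite. If $b$ is
fixed, $N\to\infty$ and $N/a\to\rho\in(\sqrt2-1,\infty]$, then $\mathsf H$ is
eventually not positive semidefinite.
\end{corollary}
\begin{proof}
Put $b'=b+N-1-2J\in\{b,b+1\}$. For $\deg Q<J$, let
$\tilde Q(\pi)=(1-\pi)^{J-1}Q(\pi/(1-\pi))$. This is a bijection on
polynomials of degree less than $J$. By \eqref{eq:c}, the quadratic form of
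$\mathsf H$ at the coefficients of $Q$ is
\[
\int_0^1(2\pi-1)\,\tilde Q(\pi)^2\,\pi^a(1-\pi)^{b'}\,d\pi.
\]
Let $P_J$ be the degree-$J$ orthogonal polynomial for the weight
$\pi^a(1-\pi)^{b'}$. The minimum of the Rayleigh quotient of multiplication
by $\pi$ on these $\tilde Q$ is the smallest zero $\zeta$ of
$P_J$~\cite{szego}. So the least eigenvalue of $\mathsf H$ has the sign of
$\zeta-1/2$.

Regard $f=\pi^{a/2}(1-\pi)^{b'/2}P_J$ as a function of
$\sigma=\log(\pi/(1-\pi))$. Since $2J+a+b'+1=N+a+b$, Jacobi's differential
equation becomes
\[
4f''=\big[a^2(1-\pi)+b'^2\pi-\{(N+a+b)^2-1\}\pi(1-\pi)\big]f.
\]
If $N+a+b\le\sqrt2\,a$, the bracket is positive for $\pi\le1/2$. Suppose that
$\zeta\le1/2$. To the left of this zero, $|f|$ would be positive and convex
in $\sigma$, with limit zero at both ends. This is impossible, so
$\zeta>1/2$.

For the converse we use the theorem of Moak, Saff and Varga~\cite{msv} in the
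following case. If $J\to\infty$, $b'$ stays bounded and
$a/(2J+a+b'+1)\to\chi$, then the smallest zero of the Jacobi polynomial
$P_J^{(b',a)}$ on $[-1,1]$ tends to $2\chi^2-1$. In our coordinates
$\zeta\to(1+\rho)^{-2}<1/2$.
\end{proof}

\paragraph{How to read the certificate.}
The prior in Theorem~\ref{thm:odds}(i) is explicit once a quadrature rule
$\nu$ has been chosen. It sets the odds of a correct candidate to a
quadrature node minus $g_y$, the probability that an incorrect candidate
imitates a correct one. Exact marginalization adds this probability back.

\section{Domination under specified priors}
The converse in Corollary~\ref{cor:iff} chose the pass-rate priors
adversarially. We now hold them fixed.

\subsection{Explicit budgets for the published family}
\begin{proposition}[A finite domination criterion]\label{prop:explicit}
In the published family, let $b_0\ge10$ and $M\ge N\ge5$. B4 is dominated if
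\begin{equation}
\frac{a+1}{N-1}\,e^{N/(N-3)}\Big(1+\frac{N}{N-3+b_0}\Big)^2<1.
\label{eq:explicit}
\end{equation}
The left side decreases in $N$ and in $b_0$.
\end{proposition}
\begin{proof}
We show that B4 selects $y$ on $E^\star$. Put $n=N-1\ge4$ and
$m=M-2\ge n-1$. A singleton has weight proportional to
$\B(nm-d+1,d+1)\B(d+1,2n-d+b_0)$. For $n\le d\le2n-2$, raising $d$ by one
multiplies it by
\[
\frac{(d+1)^2}{(nm-d)(2n-d-1+b_0)}\le\frac{(2n-1)^2}{11(n-1)(n-2)}<1.
\]
So $y$, which has $d=n$, beats every other singleton. For the remaining
group,
\[
\frac{w_{y'}}{w_y}=\frac{a+1}{n}\,
\prod_{i=0}^{n}\Big(1+\frac{m}{(n-1)(m-1)+i}\Big)\cdot
\frac{(2n-1+b_0)(2n+b_0)}{(n-2+b_0)(n-1+b_0)}.
\]
Each of the $N$ factors in the product is at most $1+1/(N-3)$. The last
fraction is at most the square in \eqref{eq:explicit}. Thus $w_{y'}<w_y$.

For monotonicity in $N$, the logarithmic derivative of that square is at
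most $2/(3N)$, which is less than $1/(N-1)$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Guarantees in the published family, from Corollary~\ref{cor:sqrt},
Theorem~\ref{thm:adm} and Proposition~\ref{prop:explicit}. The third and
fourth columns hold for every $M$.}\label{tab:budgets}
\smallskip
\begin{tabular}{rrrrrr}
\toprule
 & & Exact odds & Admissible & Dominated for & Left side of \eqref{eq:explicit}\\
$a$ & $b_0$ & for $N\le$ & for $N\le$ & $M\ge N\ge$ & at that $N$\\
\midrule
1 & $10^6$ & -- & 3 & 10 & 0.927\\
10 & $10^6$ & 3 & 12 & 35 & 0.966\\
100 & $10^6$ & 40 & 102 & 280 & 0.995\\
1000 & $10^6$ & 413 & 1002 & 2750 & 0.996\\
1000 & $10^5$ & 413 & 1002 & 2900 & 0.993\\
1000 & $10^4$ & 413 & 1002 & 5000 & 0.968\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The sharp threshold with a fixed number of tests}
\begin{theorem}[Fixed-test threshold]\label{thm:fixed}
Fix $M\ge5$ and the shapes $b,b_y,a_1,b_1,a_0,b_0$. Let $N\to\infty$. Let
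$a=a(N)$ be bounded away from zero with $N/a\to\rho\in[0,\infty]$, and let
$a_y$ be fixed or equal to $a$. Put
\[
\rho_M=(1-1/M)^{-M}.
\]
If $\rho<\rho_M$, B4 is admissible for all large $N$. If $\rho>\rho_M$, it is
dominated for all large $N$. In particular, every fixed choice of the eight
shapes is eventually dominated.
\end{theorem}
\begin{proof}
Let $\rho<\rho_M$. Condition \eqref{eq:cond} is immediate for
$n\le(N-b)/2$. For larger $n$, its right side is at most
$N(\rho_M^{-1}+o(1))$, which is less than $a$. Theorem~\ref{thm:adm} applies.

Now let $\rho>\rho_M$ and put $\alpha=1/\rho<1/e$. We construct a matrix on
which a singleton wins narrowly, and then make it lose by enlarging its
group.

\emph{Step 1: limiting costs.}
Let $h$ be the binary entropy in nats and $G(x,L)=Lh(x/L)$. Stirling's
formula, applied as in~\cite[Appendix~A]{cai}, gives uniformly, with $q=k/N$,
\[
-S_r/N=G(\alpha,1+\alpha)+\kappa_r+o(1),\qquad
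\kappa_r=U(q)+\sum_tG\big(d_t/N,(1-q)m_t\big).
\]
Here $U(q)=G(\alpha+q,1+\alpha)-G(\alpha,1+\alpha)$. We have $U(q)\ge0$ for
$q\le1-\alpha$. Also $U(q)\le h(q)\le\log2$, because $U(q)$ decreases in
$\alpha$. We call $\kappa_r$ the cost of $r$.

\emph{Step 2: a path of matrices.}
Let $y$ have $m=\lfloor M/2\rfloor$ ones and $m'=M-m$ zeros. Its
\emph{neighbors} $y^l$ are obtained by flipping bit $l$. Start with one row
$y$, and spread the other $N-1$ rows as evenly as possible over the
neighbors. Fix columns $i,j$ with $y_i=1$ and $y_j=0$, and put
$\ell=\lceil\sqrt N\rceil$. One row at a time, change a neighbor other than
$y^i,y^j$ into whichever of these two has its flip in the same block. Stop
when every other neighbor has exactly $\ell$ copies. The statistics of $y$
never change, and its limiting cost is $G(1,M)$.

At the start, $y$ wins. To see this, put $L=M-1$ and consider a neighbor
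whose flipped column joins a block of size $p\ge2$. Since $U(1/M)\ge0$, its
limiting cost is at least
\[
\frac LM\{G(1,L)+W\},\qquad
W=(p+1)\,h\Big(\frac{1+p/L}{p+1}\Big)-p\,h(1/L).
\]
In terms of Bernoulli relative entropy,
$W=\min_t\{\mathrm{KL}(1\|t)+p\,\mathrm{KL}(1/L\|t)\}$, so $W$ increases with
$p$. It increases with $L$ because $h'$ is decreasing. Hence
$W\ge3\log2-2h(1/4)>0.95$. The neighbor costs more than $y$ if
\[
W>\frac{G(1,M)}{M-1}+\{G(1,M)-G(1,M-1)\}.
\]
Both terms decrease with $M$, the second by concavity of $G(1,\cdot)$. Their
sum at $M=5$ is less than $0.88$.

At the end, $y^j$ beats $y$. Apart from $o(N)$ rows, the rows outside its
group are copies of $y^i$ and form a fraction $m/M\le1/2$. Each has two
mismatches in a block of size $m+1$. The limiting cost of $y^j$ is thus at
most
\[
\log2+\tfrac12G(2,m+1)=\log2+G\big(1,\tfrac{m+1}2\big)<G(1,M).
\]
The last inequality holds because $G(1,L)-\log L$ increases with $L$ and
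$m+1<M$.

Each move changes every log-score by $O(\log N)$. Let $E$ be the matrix just
before a neighbor first scores at least $S_y$. On $E$, the unique winner is
$y$, and some neighbor $r_0$ satisfies
\begin{equation}
S_{r_0}(E)\ge S_y(E)-O(\log N).\label{eq:near}
\end{equation}

\emph{Step 3: enlarging the winner.}
Both blocks have at least two columns. So we can choose $i'$ in the
one-block and $j'$ in the zero-block such that $y^{i'},y^{j'}\ne r_0$ and
$(i',j')\ne(i,j)$. Let $y^*$ be $y$ with both bits flipped. Form $E'$ by
replacing $\ell$ pairs of rows $(y^{i'},y^{j'})$ with $(y,y^*)$. Column sums
and the score of $r_0$ are unchanged.

For $y$ we have $d_t/(Nm_t)\to1/M$ in both blocks. By \eqref{eq:w}, raising
its group size from $k\le\ell$ to $k+1$ at fixed $(d_1,d_0)$ multiplies its
weight by
\[
\frac{a+k}{N-k+b-1}\,(1-1/M)^{-M}(1+o(1))=\alpha\rho_M+o(1).
\]
Since $\alpha\rho_M<1$, we get $S_y(E')\le S_y(E)-c\sqrt N$ for some $c>0$.
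By \eqref{eq:near}, $r_0$ beats $y$ on $E'$.

The new signature $y^*$ also loses. Let $q_l$ be the fraction of rows that
differ from $y$ in column $l$, and put $\Delta=1-q_{i'}-q_{j'}$. One of these
two fractions is at most $1/M+o(1)$, and the other is at most $m'/M+o(1)$.
Thus $1/M-o(1)\le\Delta\le1$. The cost of $y^*$ is
\[
m\,h(1/M+\Delta/m)+m'\,h(1/M+\Delta/m')+o(1).
\]
Both arguments stay in a compact subinterval of $(1/M,1-1/M)$, because
$m,m'\ge2$ and $M\ge5$. This cost exceeds $G(1,M)$ by a constant, so $r_0$
beats $y^*$ as well.

Every winner $r$ on $E'$ is therefore a neighbor, and $k_r(E')\le k_r(E)$.
Since $k_y(E')>k_y(E)$, Lemma~\ref{lem:exchange} applies.
\end{proof}

\begin{remark}
The first half of the proof works for every $M\ge2$. If $\rho<e$, it is
uniform in $M$, because $(1-t/M)^M\le e^{-t}$. Thus, for
$\sqrt2-1<\rho<e$ and $a_0=b_1$, with $N$ large and then $M$ large, B4 makes
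exact Bayes decisions although no prior makes its scores exact odds.
\end{remark}

\subsection{A gain that does not vanish}
One exchange gives a very small improvement. Many disjoint exchanges can be
made together, and their total need not be small.

\begin{theorem}[Nonvanishing gain]\label{thm:gain}
Fix all eight shapes, $\lambda>a+1$ and $z>1$. Let $M\to\infty$ through even
values, with $N=\lceil\lambda2^M\rceil$. Consider a world in which $y$ has
$M/2$ ones, $\theta_1=1-\theta_0=\frac12+M^{-2}$, and
$\pi/(1-\pi)=(z-1)g_y$. For large $M$ there is a selector that dominates B4,
and whose gain in this world tends to
\begin{equation}
\Big(1-\frac1z\Big)e^{-\lambda(1+z)}\sum_{(i,j)\in\mathcal I}
\frac{\lambda^{i+j}}{i!\,j!}\,(z^j-z^i)>0,\label{eq:gain}
\end{equation}
where
$\mathcal I=\{(i,j):1\le i<j,\
\Gamma(a+j)\lambda^{-j}<\Gamma(a+i)\lambda^{-i}\}$.
\end{theorem}
\begin{proof}
The set $\mathcal I$ is finite and contains $(1,2)$. Let $\bar y$ be the
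complement of $y$. Call a vector $t$ of column sums \emph{regular} if
$|t_l/N-\theta_{y_l}|\le N^{-1/3}$ for all $l$. Since $\pi=O(1/N)$,
Hoeffding's inequality shows that the column sums are regular with
probability tending to one. Let $\mathcal F_t$ be the set of matrices with
column sums $t$. All estimates below are uniform over regular $t$.

\emph{Step 1: counting matrices.}
Under the uniform law on $\mathcal F_t$, the columns are independent. Put
$t'_l=t_l$ if $y_l=1$, and $t'_l=N-t_l$ otherwise. With $(x)_i$ denoting the
falling factorial,
\[
\mathbb E\big[(k_y)_i(k_{\bar y})_j\big]
=(N)_{i+j}\prod_l\frac{(t'_l)_i(N-t'_l)_j}{(N)_{i+j}}
\longrightarrow\lambda^{i+j}.
\]
So $(k_y,k_{\bar y})$ converges to a pair of independent Poisson$(\lambda)$
variables. For large $M$, any $i$ specified rows all equal a given signature
with probability at most $(2\cdot2^{-M})^i$. This has two consequences.
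First, dominated convergence in
$\mathbb Ez^{k_y}=\sum_i(z-1)^i\mathbb E(k_y)_i/i!$ gives
$\mathbb Ez^{k_y}\to e^{\lambda(z-1)}$. Second, some group has size at least
$M$ with probability at most $2^M(2N2^{-M})^M/M!\to0$.

\emph{Step 2: the decision of B4.}
Let $w_r(k)$ be \eqref{eq:w} with the $d_t$ determined by the column sums,
allowing $k=0$. Every column mean is $\frac12+O(M^{-2})$. Hence, uniformly in
$r$ and $0\le k<M$,
\begin{equation}
\frac{w_r(k+1)}{w_r(k)}=\frac{a+k}{N}\,2^M(1+o(1))
=\frac{a+k}{\lambda}(1+o(1)).\label{eq:ratio}
\end{equation}
In particular $\log w_r(k)=\log w_r(0)+O(M\log M)$ for $k\le M$.

Let $\eta_l=t_l/N-\frac12$, and let $\Pi_r$ be the orthogonal projection onto
vectors constant on each block of $r$. Stirling's formula and
$h(\frac12+x)=\log2-2x^2+O(x^4)$ give
\[
\log w_r(0)=\text{const}+2N\|\Pi_r\eta\|^2+O(NM^{-7}+M),
\]
with a constant independent of $r$. Up to $o(M^{-4})$, the squared norm is
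$M^{-3}$ for $r\in\{y,\bar y\}$. For any other $r$ it is at most
$M^{-3}-2M^{-4}+o(M^{-4})$, since some block contains coordinates of $\eta$
of both signs. As $NM^{-4}\gg M\log M$, B4 selects $y$ or $\bar y$ whenever
one of them occurs and all groups are smaller than $M$.

The weights $w_y(0)$ and $w_{\bar y}(0)$ use the same two blocks, of equal
size, with the pass-rate priors interchanged. For fixed $p,q>0$,
$\B(x+p,x'+q)/\B(x,x')\to2^{-p-q}$ when $x,x'\to\infty$ and $x/x'\to1$. So
$w_y(0)/w_{\bar y}(0)\to1$. Let $(i,j)\in\mathcal I$ and suppose that all
groups are smaller than $M$. By \eqref{eq:ratio}, B4 selects $y$ when
$(k_y,k_{\bar y})=(i,j)$, and selects $\bar y$ when $(k_y,k_{\bar y})=(j,i)$.

\emph{Step 3: the exchanges.}
By Step 1, each of these two sets of matrices occupies a fraction
$e^{-2\lambda}\lambda^{i+j}/(i!j!)+o(1)$ of $\mathcal F_t$. Match as many
matrices of the first kind to matrices of the second kind as possible, and
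exchange the decisions in each pair. Do this for all $(i,j)\in\mathcal I$ and
all regular $t$. The pairs are disjoint. By the calculation in
Lemma~\ref{lem:exchange}, the new selector dominates B4.

In the specified world, given $t$, a matrix has probability
$z^{k_y}/(|\mathcal F_t|\,\mathbb Ez^{k_y})$. A member of group $y$ is
correct with probability $1-1/z$. Each pair therefore adds
$(1-1/z)(z^j-z^i)/(|\mathcal F_t|\,\mathbb Ez^{k_y})$ to the conditional
success. Summing over the pairs gives \eqref{eq:gain}.
\end{proof}

For $a=1$, $\lambda=9/2$ and $z=3/2$, the set $\mathcal I$ consists of
$(1,2),\dots,(1,7)$, $(2,3),\dots,(2,6)$, $(3,4)$ and $(3,5)$. The sum in
\eqref{eq:gain} is about $5873$, and the limiting gain exceeds $0.025$. It
comes with no loss in any other world.

\section{What the thresholds do and do not establish}
The results separate three budget regimes. At small budgets, the whole-group
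score is an exact posterior under another prior, so replacing it with B4's
own marginal amounts to a change of prior. At intermediate budgets, a power
of the score is still an exact posterior, and every improvement has a cost in
some world. At large budgets, B4 can penalize a program for having additional
agreeing copies while every test keeps its pass count. No prior justifies
this, and the decisions can be improved at no cost.

\subsection{Limits of validity and practical use}
\textbf{The realizing priors.} They depend on $N$ and $M$, and they couple
$\pi$ with the pass rates and the test vector. They are not products of four
Beta laws. Admissibility refers to worlds with a fixed test vector. We do not
prove it for the smaller family in which $y$ is first averaged over an iid
law. Domination does pass to that family by averaging.

\textbf{Cases left open.} Theorem~\ref{thm:odds} omits singular positive
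semidefinite $\mathsf H$, and its converse assumes $a_0=b_1$ and large $M$.
For $2\le M\le4$ we prove only the admissible half of
Theorem~\ref{thm:fixed}. The budgets in Table~\ref{tab:budgets} are
sufficient conditions and leave gaps between them.

\textbf{Practical use.} All statements assume B4's likelihood. Admissibility
excludes uniform improvement, but it does not imply high accuracy. The
dominating selectors are proof devices, and the gain in
Theorem~\ref{thm:gain} is a limit along difficult tasks with very large
budgets. We claim no benchmark improvement. For anyone tuning B4, keeping
$a\ge N+b-3$ guarantees that the selector is Bayes for some prior, whatever
the other hyperparameters are.

\section*{Data Availability}
No data were used. All numerical values are evaluations of displayed
formulas.

\end{document}
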